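\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbf R}
\newcommand{\Z}{\mathbf Z}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\Q}{\mathbf Q}
\newcommand{\e}{\mathrm e}
\renewcommand{\d}{\mathrm d}
\newcommand{\one}{\mathsf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Particle thresholds for Consensus-Based Sampling\\ at low temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consensus-Based Sampling is a derivative-free particle method designed to produce the Laplace approximation of a density proportional to $\e^{-f}$ when its inverse temperature $\beta$ is large. The known mean-field limits keep $\beta$ fixed, and so do not say how large the number $J$ of particles must be. We determine the order of this number for the continuous-time dynamics, in fixed dimension $d$ and over a finite time horizon. The function $f$ is locally Lipschitz and may be nonconvex; it grows at least quadratically away from its minimizer and is $C^3$ near it. The initial density is positive and Lipschitz. For $d\ge2$, the particles follow the Ornstein--Uhlenbeck dynamics of the Laplace approximation if $J\gg\beta^{d/2}$, whereas their noise vanishes if $1\ll J\ll\beta^{d/2}$. For $d=1$ the threshold is $\sqrt{\beta\log\beta}$, which is larger than importance sampling predicts. When $J\sim\kappa\sqrt{\beta\log\beta}$ we identify the limiting dynamics, whose long-time variance is $\min\{1,4\kappa^2/\pi\}$ times the Laplace variance. Finally, averaging the weighted moments over time windows removes the threshold. Up to logarithms and an initial transient, the error is then $O(J^{-1/d})$ for all $\beta\ge J^{2/d}$, over times polynomial in $J$.
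\end{abstract}

\begin{quote}\small
\textbf{Keywords.} Consensus-Based Sampling, mean-field limits, Laplace approximation, effective sample size, phase transitions.

\textbf{MSC codes.} 60K35, 65C35, 60H10.
\end{quote}

\section{Introduction}

The analysis of consensus-based methods involves two limits. One first sends the number of particles to infinity, to obtain a mean-field equation. One then sends the inverse temperature to infinity, to show that this equation solves the problem at hand. An actual ensemble inherits the conclusion only if it is large enough for its temperature. In this paper we determine how large that is for Consensus-Based Sampling (CBS), describe what smaller ensembles do instead, and show how to repair them.

We recall the method in Section~\ref{sub:cbs} and review earlier work in Section~\ref{sub:lit}. Section~\ref{sub:contrib} lists our results, and Section~\ref{sub:notation} fixes the notation.

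\subsection{Consensus-Based Sampling (CBS)}\label{sub:cbs}

Let $f\colon\R^d\to\R$. In sampling mode, the method of Carrillo, Hoffmann, Stuart and Vaes~\cite{CHSV} evolves $J$ particles according to
\begin{equation}\label{eq:cbs}
\d X^j_t=-(X^j_t-M_t)\,\d t+\sqrt{2\Gamma_t}\,\d W^j_t,\qquad 1\le j\le J,
\end{equation}
where the $W^j$ are independent Brownian motions and
\begin{equation}\label{eq:moments}
w_j=\frac{\e^{-\beta f(X^j_t)}}{\sum_i\e^{-\beta f(X^i_t)}},\qquad
M_t=\sum_jw_jX^j_t,\qquad
\Gamma_t=(1+\beta)\sum_jw_j(X^j_t-M_t)^{\otimes2}.
\end{equation}
Suppose that $f$ has a unique minimizer $x_\star$, with Hessian $H\succ0$. If the empirical measure in~\eqref{eq:moments} is replaced by a positive density, then Laplace's method gives $M_t\to x_\star$ and $\Gamma_t\to H^{-1}$ as $\beta\to\infty$. One therefore expects $X^j$ to follow the process
\begin{equation}\label{eq:ou}
\d Z^j_t=-(Z^j_t-x_\star)\,\d t+\sqrt{2H^{-1}}\,\d W^j_t,\qquad Z^j_0=X^j_0.
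\end{equation}
Its law converges exponentially fast to the Laplace approximation $\mathcal N(x_\star,H^{-1})$ of the target.

\subsection{Propagation of chaos}\label{sub:lit}

The following results are closest to ours.
\begin{itemize}
\item Gerber, Hoffmann and Vaes~\cite[Theorem 2.10]{GHV} prove that~\eqref{eq:cbs} stays within $CJ^{-1/2}$ of its mean-field limit on finite time intervals. They leave open how $C$ depends on the parameters of the problem. This question, for the parameter $\beta$, is our starting point. A qualitative mean-field limit is obtained in~\cite{KWZ}.
\item For Consensus-Based Optimization and its variants, there are long-time estimates~\cite{BDP,GHKV} and further quantitative limits~\cite{Haug}. The effect studied here comes from the noise coefficient of CBS, which is a weighted covariance magnified by $1+\beta$.
\item For $J$ independent draws from a fixed density, the weights in~\eqref{eq:moments} have effective sample size of order $J/\beta^{d/2}$ when this ratio is large~\cite{APSS,SSW}. In~\cite[Section 2.6]{GHV}, an effective sample size close to one is proposed as the reason why small ensembles miss the Monte Carlo scaling in an optimization experiment.
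\end{itemize}
The last computation is static. In~\eqref{eq:cbs}, the particles that carry the weight are replaced about $\beta$ times per unit time, and they set the noise that replaces them. We know of no earlier result on the joint limit $J,\beta\to\infty$ for this system.

\subsection{Our contributions}\label{sub:contrib}

The first three items below concern a fixed dimension and require Assumption~\ref{ass}: quadratic growth of $f$ around $x_\star$, smoothness near $x_\star$, and a positive Lipschitz initial density.
\begin{itemize}
\item For $d\ge2$ and a finite time horizon, the threshold is $J\asymp\beta^{d/2}$. The truncated mean-square distance between~\eqref{eq:cbs} and~\eqref{eq:ou} is $O(\beta^{d/2}/J+1/\beta)$ (Theorem~\ref{thm:upper}). If $1\ll J\ll\beta^{d/2}$, the weighted mean still finds $x_\star$, but the noise vanishes and the ensemble contracts (Theorem~\ref{thm:stall}).
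\item For $d=1$ and a finite time horizon, the threshold is $J\asymp\sqrt{\beta\log\beta}$, and we compute the limit at this scale (Theorem~\ref{thm:critical}). In particular, CBS can fail although the static effective sample size tends to infinity.
\item If $M_t$ and $\Gamma_t$ are averaged over time windows before they are used, the number of particles need not grow with $\beta$ (Theorem~\ref{thm:average}). This holds over times polynomial in $J$, even if one particle carries nearly all the weight at most instants.
\item The common tool is a local law of large numbers for particles that share an arbitrary adapted diffusion matrix (Proposition~\ref{prop:local}). It holds down to the interparticle distance, and needs neither ellipticity nor Lipschitz dependence on the ensemble.
\end{itemize}
The failure of CBS is thus caused by feedback. When one particle is clearly the best, $\Gamma_t$ is small, and so this configuration persists. The mechanism resembles that of Bouchaud's trap model~\cite{Bouchaud}.

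Section~\ref{sec:main} states the theorems and proves the local law. Section~\ref{sec:aux} derives its consequences for the weighted moments, and Section~\ref{sec:proofs} proves the theorems. Section~\ref{sec:future} lists what remains open.

\subsection{Notation}\label{sub:notation}

We write $g_S$ for the centred Gaussian law with covariance $S\succeq0$, and for its density when $S\succ0$. For a scalar $s$ we put $g_s=g_{sI}$. The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_p$ denote the Euclidean, operator and $L^p(\P)$ norms, and $B(x,R)$ is a closed ball. Positive constants $c,C$ may change from line to line. They never depend on $J$ or $\beta$.

\section{Main results}\label{sec:main}

\subsection{Main assumptions}

\begin{assumption}\label{ass}
We have $J\ge2$ and $\beta\ge2$, and the following conditions hold.
\begin{itemize}
\item[(H1)] The function $f$ is locally Lipschitz. There are $x_\star\in\R^d$ and $c_f>0$ such that $f(x)\ge f(x_\star)+c_f|x-x_\star|^2$ for all $x$, and $f$ is $C^3$ near $x_\star$.
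\item[(H2)] The $X^j_0$ are i.i.d., independent of the Brownian motions, and have a Lipschitz density $\rho_0$ that is everywhere positive.
\end{itemize}
\end{assumption}

Thus $H=\mathrm D^2f(x_\star)\succeq2c_fI$. The function $f$ may have any number of local minima, and its growth is not bounded from above. Since $f$ is locally Lipschitz, the system~\eqref{eq:cbs} has a unique global strong solution~\cite[Theorem 2.2]{GHV}. In all limits below, $d$, $f$ and $\rho_0$ are fixed.

\subsection{The threshold for the number of particles}

\begin{theorem}[Above the threshold]\label{thm:upper}
Let Assumption~\ref{ass} hold and let $T>0$. There is $C=C(d,f,\rho_0,T)$ such that, if $d\ge2$, or if $d=1$ and $J\ge C\sqrt{\beta\log\beta}$, then
\[
\E\Bigl[1\wedge\sup_{t\le T}|X^j_t-Z^j_t|^2\Bigr]\le C\Bigl(\frac{\beta^{d/2}}J+\frac1\beta\Bigr).
\]
\end{theorem}

\begin{theorem}[Below the threshold]\label{thm:stall}
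Let Assumption~\ref{ass} hold, let $d\ge1$ and $T>0$, and suppose that $J\to\infty$ and $J/\beta^{d/2}\to0$. Then, in probability,
\[
\int_0^T\tr\Gamma_t\,\d t\to0,\qquad
\sup_{t\le T}|M_t-x_\star|\to0,\qquad
\sup_{t\le T}\bigl|X^j_t-x_\star-\e^{-t}(X^j_0-x_\star)\bigr|\to0.
\]
\end{theorem}

\begin{remark}
Suppose that the hypotheses of~\cite[Theorem 2.10]{GHV} also hold. Let $C(\beta)$ be the best constant in its estimate $\|\sup_{t\le T}|X^j_t-\overline X^j_t|\|_2\le C(\beta)J^{-1/2}$, where $\overline X^j$ is the mean-field process. Letting $J\to\infty$ in Theorem~\ref{thm:upper} shows that $\overline X^j-Z^j\to0$ in probability as $\beta\to\infty$. It follows that $C(\beta)\ge c\beta^{d/4}$ for large $\beta$. Indeed, otherwise we could choose $1+C(\beta)^2\ll J\ll\beta^{d/2}$ along a sequence, and this would contradict Theorem~\ref{thm:stall}.
\end{remark}

\subsection{The critical limit in dimension one}

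Let $d=1$. For $\kappa>0$ and $u\ge0$, define
\[
\varrho(u)=\rho_0*g_u(x_\star),\qquad
\varphi(u)=\frac{H}{8\kappa^2\varrho(u)^2},\qquad
\Psi(u)=Hu+\max\Bigl\{1,\max_{0\le v\le u}\bigl(\varphi(v)-Hv\bigr)\Bigr\},
\]
and let $\overline\Sigma_t=\inf\{u\ge0:\Psi(u)\ge\e^{2t}\}$. For $\kappa=0$ we set $\varphi=\infty$ and $\overline\Sigma_t=0$.

\begin{theorem}[Dimension one]\label{thm:critical}
Let Assumption~\ref{ass} hold with $d=1$. Suppose that $J\to\infty$ and $J/\sqrt{\beta\log\beta}\to\kappa\in[0,\infty)$. Then, for every $T>0$, any fixed number of particles converge in law in $C([0,T])$ to independent copies of
\[
X^\kappa_t=x_\star+\e^{-t}\bigl(X_0-x_\star+B_{\overline\Sigma_t}\bigr),
\]
where $X_0\sim\rho_0$ and $B$ is an independent Brownian motion. As $t\to\infty$, the law of $X^\kappa_t$ converges to
\[
\mathcal N\Bigl(x_\star,\ \min\Bigl\{1,\frac{4\kappa^2}{\pi}\Bigr\}H^{-1}\Bigr).
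\]
\end{theorem}

The density of $X^\kappa_t$ at $x_\star$ is $\e^t\varrho(\overline\Sigma_t)$. The noise has full strength while this density exceeds $\sqrt{H/8}/\kappa$, and it is switched off while the density is smaller. At equality it is reduced just enough to keep the density from falling. The limiting process reaches the Laplace approximation exactly when $\kappa\ge\sqrt\pi/2$, whatever $f$ and $\rho_0$ are.

\subsection{Removing the threshold by time averaging}

Fix a window length $\tau>0$, a vector $m_0$ and a matrix $G_0\succ0$. With $M_t$ and $\Gamma_t$ still given by~\eqref{eq:moments}, consider
\begin{equation}\label{eq:avg}
\left\{
\begin{aligned}
\d X^j_t&=-(X^j_t-m_k)\,\d t+\sqrt{2G_k}\,\d W^j_t,\qquad k\tau\le t<(k+1)\tau,\\
m_{k+1}&=\frac1\tau\int_{k\tau}^{(k+1)\tau}M_t\,\d t,\qquad
G_{k+1}=\frac1\tau\int_{k\tau}^{(k+1)\tau}\Gamma_t\,\d t.
\end{aligned}\right.
\end{equation}
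Like CBS, this system uses only values of $f$. Consensus points that are held fixed over time intervals appear in~\cite{FHKM}, and covariance estimates are averaged over generations in evolution strategies~\cite{HO}.

\begin{theorem}[Time-averaged CBS]\label{thm:average}
Let Assumption~\ref{ass} hold, and let $d\ge1$ and $q\ge1$. There is $C=C(d,f,\rho_0,\tau,m_0,G_0,q)$ such that the solution of~\eqref{eq:avg} satisfies, for all $t\le J^q$,
\[
\E\bigl[1\wedge|X^j_t-Z^j_t|^2\bigr]\le C\Bigl(\e^{-2t}+\frac{(\log J)^{1+2/d}}{J^{2/d}}+\frac{(\log J)^2}{\beta}\Bigr).
\]
\end{theorem}

\subsection{Key preparatory result}

In this subsection only, $\rho_0$ is an arbitrary probability measure, and constants depend only on $d$. Let the $Y^j_0$ be i.i.d.\ with law $\rho_0$ and independent of the Brownian motions. Let $\sigma$ be a progressively measurable, locally bounded matrix process, which may depend on all the particles. Put
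\[
Y^j_t=Y^j_0+\int_0^t\sigma_s\,\d W^j_s,\qquad
\Sigma_t=\int_0^t\sigma_s\sigma_s^{\mathsf T}\,\d s,\qquad
\nu_t=\frac1J\sum_j\delta_{Y^j_t}.
\]
We call $\tr\Sigma_t$ the \emph{clock}, and write $t(u)=\inf\{t:\tr\Sigma_t\ge u\}$. The discrepancy at scale $R>0$ is
\[
D^R_t(x)=\sqrt{\nu_t*g_{R^2}(x)}-\sqrt{\rho_0*g_{\Sigma_t+R^2I}(x)}.
\]

\begin{proposition}[Local law under arbitrary feedback]\label{prop:local}
\leavevmode
\begin{itemize}
\item[(a)] Let $z$ be a continuous adapted process in $\R^d$, let $u\ge0$, and set
\[
E(u,R)=\bigl\{t(u)<\infty,\ |z_{t(u)}-z_{t(v)}|\le(u-v)/R\text{ for all }v\le u\bigr\}.
\]
Then, for all $p\ge2$,
\[
\bigl\|D^R_{t(u)}(z_{t(u)})\one_{E(u,R)}\bigr\|_p\le C\sqrt{\frac p{JR^d}}.
\]
In particular, this variable exceeds $\lambda$ in modulus with probability at most $C\e^{-cJR^d\lambda^2}$.
\item[(b)] For $L\ge R$ and $\lambda>0$,
\[
\P\Bigl[\sup\bigl\{|D^R_t(x)|:\tr\Sigma_t\le L^2,\ |x|\le L\bigr\}>\lambda\Bigr]\le C(L/R)^{3d^2}\e^{-cJR^d\lambda^2}.
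\]
\end{itemize}
\end{proposition}

Part (a) has no prefactor that grows as $R\to0$, and this is why no logarithm separates Theorems~\ref{thm:upper} and~\ref{thm:stall} for $d\ge2$. It is stated at a fixed reading of the clock because, at a fixed time, the feedback could have stopped the particles in an atypical configuration. We first record a concentration estimate for square roots.

\begin{lemma}\label{lem:sqrt}
Let $p\ge2$ and $a>0$. Let $N\ge0$ be a bounded continuous martingale with $\d\langle N\rangle_t\le N_t\,\d V_t$, where $V$ is nondecreasing with total increment at most $a$. Then
\[
\Bigl\|\sup_t\bigl|\sqrt{N_t}-\sqrt{N_0}\bigr|\Bigr\|_p\le C\sqrt{pa}.
\]
The same bound holds for $\|\sqrt N-\sqrt{\E N}\|_p$ if $N$ is a finite sum of independent variables with values in $[0,a]$.
\end{lemma}

\begin{proof}
Condition on time zero, and let $\Delta=\sup_t|N_t-N_0|$. The Burkholder--Davis--Gundy inequality for continuous martingales holds with constant $C\sqrt p$; see~\cite{CK}. Hence $\|\Delta\|_p\le C\sqrt{pa(N_0+\|\Delta\|_p)}$, which gives
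\[
\|\Delta\|_p\le C\bigl(\sqrt{paN_0}+pa\bigr).
\]
For independent sums, this is Bernstein's inequality with $N_0=\E N$. To conclude, bound the difference of square roots by $\Delta/\sqrt{N_0}$ if $N_0\ge pa$, and by $\sqrt\Delta$ otherwise.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
\textbf{Step 1: A family of martingales.}
As long as $S\succ\Sigma_t$, put
\[
N_t(x,S)=\nu_t*g_{S-\Sigma_t}(x),\qquad h_t=\det(S-\Sigma_t)^{-1/2}.
\]
By It\^o's formula and the heat equation, $N_t(x,S)$ has no drift. With $P=S-\Sigma_t$, we have $\d h_t=\frac12h_t\tr(P^{-1}\d\Sigma_t)$ and
\[
\nabla g_P(y)^{\mathsf T}\,\d\Sigma_t\,\nabla g_P(y)\le g_P(y)^2\,(y^{\mathsf T}P^{-1}y)\tr(P^{-1}\d\Sigma_t)\le g_P(y)\,\d h_t.
\]
The last inequality uses $s\e^{-s/2}\le2/\e$. The $W^j$ are independent, so $\d\langle N\rangle_t\le J^{-1}N_t\,\d h_t$. Lemma~\ref{lem:sqrt} therefore applies with $a=h/J$ for as long as $h_t\le h$. We may also start at a stopping time, with $(x,S)$ measurable at that time. For deterministic $(x,S)$ with $h_0\le h$, the second part of the lemma compares $N_0(x,S)$ with its mean $\rho_0*g_S(x)$.

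\smallskip\noindent\textbf{Step 2: Rounding the covariance.}
We want to take $S=\Sigma_t+R^2I$, which is not known at an earlier time $t'$. Let $\mathcal G$ be the set of symmetric matrices with entries in $\frac{R^2}{8d}\Z$. There is $G\in\mathcal G$ such that $S'=\Sigma_{t'}+G$ satisfies
\begin{equation}\label{eq:round}
\tfrac14R^2I\preceq S-S'\preceq\tfrac12R^2I.
\end{equation}
For $s\le t$, we then have the exact identity $N_s(\cdot,S)=g_{S-S'}*N_s(\cdot,S')$, and likewise for $\rho_0*g_S$. If $\ell\ge R\vee|x-x'|$, then~\eqref{eq:round} gives $g_{S-S'}(x-y)\le C(\ell/R)^dg_{\ell^2}(y-x')$. The triangle inequality in $L^2$ and Jensen's inequality now show that, for nonnegative functions $n_1,n_2$,
\begin{equation}\label{eq:hell}
\Bigl|\sqrt{g_{S-S'}*n_1(x)}-\sqrt{g_{S-S'}*n_2(x)}\Bigr|^p
\le C\Bigl(\frac\ell R\Bigr)^d\int\bigl|\sqrt{n_1}-\sqrt{n_2}\bigr|^p(x'+y)\,g_{\ell^2}(y)\,\d y.
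\end{equation}

\smallskip\noindent\textbf{Step 3: Proof of (b).}
Take $t'=0$, $x'=0$ and $\ell=L$. There are at most $C(L/R)^{2d^2}$ possible matrices $G$. Since $S'-\Sigma_t\succeq\frac12R^2I$, Step~1 applies to each of them with $h=(2/R^2)^{d/2}$. Summing~\eqref{eq:hell} over $G$, we bound the $p$-th moment of the supremum by $C(L/R)^{3d^2}\bigl(Cp/(JR^d)\bigr)^{p/2}$. Markov's inequality with the best $p$ gives (b).

\smallskip\noindent\textbf{Step 4: Proof of (a).}
We work on $E(u,R)$, with $x=z_{t(u)}$ and $S=\Sigma_{t(u)}+R^2I$. Let $t_{-1}=t(u)$ and $t_k=t\bigl((u-2^kR^2)_+\bigr)$ for $0\le k\le k_*$, where $k_*\ge0$ is the least integer with $2^{k_*}R^2\ge u$. Then
\[
D^R_{t(u)}(x)=\sum_{k=0}^{k_*}\Bigl(\sqrt{N_{t_{k-1}}(x,S)}-\sqrt{N_{t_k}(x,S)}\Bigr)+\Bigl(\sqrt{N_0(x,S)}-\sqrt{\rho_0*g_S(x)}\Bigr).
\]
For the $k$-th term, apply Step~2 with $t'=t_k$, $x'=z_{t_k}$ and $\ell=2^kR$. The matrix $G$ has norm at most $2^{k+1}R^2$, so it lies in a deterministic set of size $C2^{kd^2}$. Moreover,
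\[
S'-\Sigma_{t_{k-1}}\succeq\tfrac12R^2I+\bigl(\Sigma_{t(u)}-\Sigma_{t_{k-1}}\bigr),
\]
and the matrix in brackets has trace $2^{k-1}R^2$ when $k\ge1$. Since $\det(I+P)\ge1+\tr P$ for $P\succeq0$, we may use $h=(2/R^2)^{d/2}2^{-k/2}$ on $[t_k,t_{k-1}]$.

For fixed $G$ and $y$, the parameters $(z_{t_k}+y,\Sigma_{t_k}+G)$ are known at time $t_k$, so Step~1 applies from that time. Summing~\eqref{eq:hell} over $G$, we bound the $L^p$ norm of the $k$-th term by
\[
C\,2^{k(d^2+d)/p}\,2^{-k/4}\sqrt{p/(JR^d)}.
\]
The final term satisfies the same bound with $k=k_*$. These bounds are summable when $p\ge8(d^2+d)$. Smaller values of $p$ follow from H\"older's inequality.
\end{proof}

\section{Auxiliary results}\label{sec:aux}

From now on Assumption~\ref{ass} holds, with $x_\star=0$ and $f(0)=0$. In particular $f(x)\le C|x|^2$ on $B(0,2)$. We fix $T>0$ and $U\ge2$, and let constants depend on $(d,f,\rho_0,T,U)$.

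\subsection{The moving frame}

The solution of~\eqref{eq:cbs} can be written as
\begin{equation}\label{eq:frame}
X^j_t=\e^{-t}(Y^j_t-z_t),\qquad
Y^j_t=X^j_0+\int_0^t\e^s\sqrt{2\Gamma_s}\,\d W^j_s,\qquad
z_t=-\int_0^t\e^sM_s\,\d s.
\end{equation}
Proposition~\ref{prop:local} applies to the $Y^j$, and $z_t$ is the position of the minimizer in their frame. We shall often use the identity
\begin{equation}\label{eq:pairs}
\Gamma_t=(1+\beta)\sum_{i<j}w_iw_j(X^i_t-X^j_t)^{\otimes2}.
\end{equation}
For fixed $J$ and $\beta$, the drift and diffusion coefficients of $\sum_{i<j}|X^i_t-X^j_t|^2$ are bounded by a multiple of this process. It is thus a stochastic exponential and never vanishes. Hence $\tr\Gamma_t>0$ for all $t$, and we may change variables by
\begin{equation}\label{eq:clock}
\d u=2\e^{2t}\tr\Gamma_t\,\d t.
\end{equation}

\subsection{Counting particles near the minimizer}

Given $A\ge1$, we call a measure $\nu$ \emph{regular at $(x,R)$} if
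\[
\nu\bigl(B(x,AR)\bigr)\ge R^d/A\qquad\text{and}\qquad\int\e^{-|y-x|^2/(8R^2)}\,\nu(\d y)\le AR^d.
\]

\begin{lemma}\label{lem:regular}
There is a constant $A$ such that the following holds for all $R\in(0,1]$.
\begin{itemize}
\item[(a)] Let $u\le U$ and let $z$ be any continuous adapted process. The probability that $E(u,2R)$ holds, $|z_{t(u)}|\le U$, and $\nu_{t(u)}$ is not regular at $(z_{t(u)},R)$ is at most $C\e^{-cJR^d}$.
\item[(b)] Let $\mathcal U(R)$ be the event that $\nu_t$ is regular at $(x,R)$ whenever $\tr\Sigma_t\le U$ and $|x|\le U$. Then $\P[\mathcal U(R)^c]\le CR^{-3d^2}\e^{-cJR^d}$.
\end{itemize}
\end{lemma}

\begin{proof}
A Lipschitz density is bounded, so (H2) gives constants $\rho_\pm>0$ with
\begin{equation}\label{eq:density}
\rho_-\le\rho_0*g_S(x)\le\rho_+\qquad\text{for }|x|\le U,\ \tr S\le U+4d.
\end{equation}
If $|D^R_t(x)|$ and $|D^{2R}_t(x)|$ are at most $\sqrt{\rho_-}/2$, then $\nu_t*g_{R^2}(x)\ge\rho_-/4$ and $\nu_t*g_{4R^2}(x)\le4\rho_+$. Outside $B(0,AR)$ we have $g_{R^2}\le2^d\e^{-3A^2/8}g_{4R^2}$. For large $A$, the ball $B(x,AR)$ therefore contributes at least $\rho_-/8$ to $\nu_t*g_{R^2}(x)$, and $\nu_t$ is regular at $(x,R)$. Now apply Proposition~\ref{prop:local}.
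\end{proof}

\begin{lemma}[Localization of the weights]\label{lem:far}
There is $K=K(f)$ with the following property. Let $\sqrt{(\log J)/\beta}\le\delta\le1$, and consider at most $J$ points $x^j$, one of which lies in $B(0,\delta)$. Then their weights satisfy
\[
\sum_{|x^j|>K\delta}w_j\bigl(1+\beta|x^j|^2\bigr)\le J^{-4},\qquad\sum_jw_j|x^j|\le2K\delta.
\]
The pairs with a point outside $B(0,K\delta)$ contribute at most $8J^{-4}$ to the trace of~\eqref{eq:pairs}.
\end{lemma}

\begin{proof}
By (H1), $w_j(1+\beta|x^j|^2)\le C\exp(C\beta\delta^2-c_f\beta|x^j|^2/2)$. Since $\beta\delta^2\ge\log J\ge\log2$, the first bound holds for large $K$, and it implies the second. For the last claim, use $|x^i-x^j|\le2\max\{|x^i|,|x^j|\}$.
\end{proof}

Choose a constant $C_0\ge1$ so large that $\P[\mathcal U(\delta_0)^c]\le C/J$ for large $J$, where
\begin{equation}\label{eq:delta}
\delta_0=C_0\Bigl(\frac{\log J}J\Bigr)^{1/d},\qquad\text{and put}\qquad\delta=A\delta_0+\sqrt{\frac{\log J}\beta}.
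\end{equation}
Define the stopping time
\[
\zeta=T\wedge t(U)\wedge\inf\{t:\nu_t\text{ is not regular at }(z_t,\delta_0)\}.
\]

\begin{lemma}\label{lem:apriori}
Suppose that $\delta\to0$. Then $\P[\zeta=T\wedge t(U)]\to1$. For $t<\zeta$, Lemma~\ref{lem:far} applies to the $X^j_t$, and $|M_t|\le C\delta$. For each fixed $K'$, at most $C(K')\log J$ of them lie in $B(0,K'\delta_0)$. The total variation of $z$ on $[0,\zeta]$ is at most $C\delta$.
\end{lemma}

\begin{proof}
All claims but the first follow from regularity at $(z_t,\delta_0)$ and~\eqref{eq:frame}. In particular $|z_\zeta|\le C\delta<U$. If $\mathcal U(\delta_0)$ held and $\zeta<T\wedge t(U)$, regularity would persist for some time after $\zeta$, which is impossible.
\end{proof}

\subsection{The weighted moments at a fixed reading of the clock}

We set
\[
r=\beta^{-1/2},\qquad n=Jr^d,\qquad
\mathcal E_t=\frac{|M_t|}r+\|\Gamma_t-H^{-1}\|,\qquad
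Q_t=\frac1{\tr\Gamma_t}+\tr\Gamma_t+\frac{|M_t|^2}{r^2}.
\]
For $u\le U$ and $|x_0|\le1$, let $\Omega(u,x_0)=\{t(u)\le T,\ |z_{t(u)}-x_0|\le r\}$.

\begin{lemma}\label{lem:moments}
There are constants $R_0,C_1\ge1$ such that, uniformly in $u$ and $x_0$,
\begin{align}
\P\bigl[\Omega(u,x_0),\ \mathcal E_{t(u)}>\lambda\bigr]&\le C\e^{-cn\lambda^2}&&\text{for }Cr\le\lambda\le1,\label{eq:typical}\\
\P\bigl[\Omega(u,x_0),\ Q_{t(u)}>\e^{C_1R^2}\bigr]&\le C\e^{-cnR^d}&&\text{for }R_0\le R\le(2Ar)^{-1}.\label{eq:tail}
\end{align}
The event in~\eqref{eq:tail} is disjoint from $\mathcal U(Rr)$.
\end{lemma}

\begin{proof}
We work on $\Omega(u,x_0)$ and write $t=t(u)$.

\smallskip\noindent\textbf{Proof of~\eqref{eq:typical}.}
Let $f_H(v)=\frac12v^{\mathsf T}Hv$. Using Taylor's formula when $|rv|$ is small, and the quadratic lower bound otherwise, we obtain
\begin{equation}\label{eq:taylor}
(1+|v|^2)\bigl|\e^{-\beta f(rv)}-\e^{-f_H(v)}\bigr|\le Cr\,\e^{-c_f|v|^2/2}.
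\end{equation}
Let $\phi(v)$ be either $\e^{-c_f|v|^2/2}$ or $P(v)\e^{-f_H(v)}$, where $P$ is a monomial of degree at most two. The function $y\mapsto r^{-d}\phi(\e^{-t}(y-z_t)/r)$ is a linear combination of a Gaussian and its derivatives. The covariance of this Gaussian lies between $2\theta^2r^2I$ and $Cr^2I$, for a constant $\theta>0$. The function is therefore equal to $\psi*g_{\theta^2r^2}$, for a random function $\psi$ with the deterministic bound $|\psi(y)|\le Cg_{Cr^2}(y-x_0)$. Put
\[
\Delta^2=\int|D^{\theta r}_t(y)|^2\,g_{Cr^2}(y-x_0)\,\d y.
\]
Proposition~\ref{prop:local}(a), applied to constant processes, and Minkowski's inequality give $\|\Delta\one_{\Omega(u,x_0)}\|_p\le C\sqrt{p/n}$.

The integrals of $\psi*g_{\theta^2r^2}$ against $\nu_t$ and against $\rho_0*g_{\Sigma_t}$ differ by at most $C(\Delta+\Delta^2)$. The latter density is Lipschitz with the same constant as $\rho_0$. Together with~\eqref{eq:taylor}, this shows that
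\[
\frac1n\sum_jP(X^j_t/r)\,\e^{-\beta f(X^j_t)}=a_t\int P\e^{-f_H}+O(r+\Delta+\Delta^2),
\]
where $a_t=\exp(dt)\,\rho_0*g_{\Sigma_t}(z_t)\ge\rho_-$. Taking ratios gives $\mathcal E_t\le C(r+\Delta)$ whenever $r+\Delta\le c$. The moment bounds on $\Delta$ now imply~\eqref{eq:typical}.

\smallskip\noindent\textbf{Proof of~\eqref{eq:tail}.}
Fix a unit vector $v$, and suppose that $\nu_t$ is regular at scale $Rr$ at the three points $x_0$ and $x_\pm=x_0\pm2ARrv$. By Lemma~\ref{lem:regular}, it suffices to deduce that $Q_t\le\e^{C_1R^2}$. For $R\ge R_0$, (H1) and regularity at $x_0$ give
\[
\sum_j\bigl(1+\beta|X^j_t|^2\bigr)\e^{-\beta f(X^j_t)}\le CnR^d.
\]
Each ball $B(x_\pm,ARr)$ contains at least $nR^d/A$ of the $Y^j_t$, and these particles satisfy $\beta f(X^j_t)\le CR^2$. Hence $\sum_jw_j\beta|X^j_t|^2\le C\e^{CR^2}$, and each ball carries weight at least $c\e^{-CR^2}$. The balls are at distance $2ARr$ from each other. In one of them, all particles therefore satisfy $|X^j_t-M_t|\ge\e^{-T}ARr$. Thus $\tr\Gamma_t\ge c\e^{-CR^2}$, as required.
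\end{proof}

\section{Proof of the main results}\label{sec:proofs}

\subsection{Above the threshold}

By~\eqref{eq:clock}, a gap of radius $Rr$ around the minimizer can slow the clock by a factor $\e^{CR^2}$, while by~\eqref{eq:tail} its probability is at most $C\e^{-cnR^d}$. The comparison of these exponents separates $d=1$ from $d\ge2$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\eps^2=1/n+1/\beta$. We may assume that $\eps$ is small, since the claim is otherwise trivial. Take $U=\e^{2T}\tr H^{-1}+2$.

\smallskip\noindent\textbf{Step 1: Moments at a fixed reading of the clock.}
Let $R_1=(2Ar)^{-1}$ if $d\ge2$, and $R_1=\min\{(2Ar)^{-1},c'n\}$ if $d=1$. For small $c'$ and large $n$, the exponent in~\eqref{eq:tail} satisfies $cnR^d\ge10C_1R^2$ on $[R_0,R_1]$. With $\mathcal U=\mathcal U(R_1r)$, Lemma~\ref{lem:moments} gives
\[
\P\bigl[\mathcal U\cap\Omega(u,0),\ Q_{t(u)}>s\bigr]\le Cs^{-10}\qquad\text{for all }s\ge1.
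\]
Thus $Q_{t(u)}$ has a bounded eighth moment on $\mathcal U\cap\Omega(u,0)$. Integrating~\eqref{eq:typical}, and using $\mathcal E\le CQ$ and the Cauchy--Schwarz inequality on $\{\mathcal E>1\}$, we get
\[
\E\bigl[\mathcal E_{t(u)}^4\one_{\mathcal U\cap\Omega(u,0)}\bigr]\le C\eps^4.
\]
We also have $\P[\mathcal U^c]\le C\eps^2$. Indeed, Lemma~\ref{lem:regular}(b) bounds this probability by $C\e^{-cJ}$ if $R_1=(2Ar)^{-1}$. Otherwise $d=1$ and the bound is $C\beta^{3/2}\e^{-cn^2}$, which is at most $C/\beta$ when $n$ exceeds a large multiple of $\sqrt{\log\beta}$.

\smallskip\noindent\textbf{Step 2: Returning to the original time.}
Let $\xi=T\wedge t(U)\wedge\inf\{t:|z_t|\ge r\}$. The event $\{t(u)\le\xi\}$ is contained in $\Omega(u,0)$. By~\eqref{eq:clock} and Step~1,
\[
\E\Bigl[\one_{\mathcal U}\int_0^\xi\mathcal E_t^2\,\d t\Bigr]\le\int_0^U\E\bigl[\mathcal E_{t(u)}^2Q_{t(u)}\one_{\mathcal U\cap\Omega(u,0)}\bigr]\,\d u\le C\eps^2.
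\]
If $\xi<T$, then $|z_\xi|=r$ or $\tr\Sigma_\xi=U$. In both cases $\int_0^\xi\mathcal E_t\,\d t\ge c$. Hence $\P[\xi<T]\le C\eps^2$, and so $\E[1\wedge\int_0^T\mathcal E_t^2\,\d t]\le C\eps^2$.

\smallskip\noindent\textbf{Conclusion.}
We have
\[
\e^t(X^j_t-Z^j_t)=\int_0^t\e^sM_s\,\d s+\sqrt2\int_0^t\e^s\bigl(\sqrt{\Gamma_s}-H^{-1/2}\bigr)\,\d W^j_s.
\]
Since $H^{-1}\succ0$, the inequality of van Hemmen and Ando~\cite{HA} gives $\|\sqrt{\Gamma_s}-H^{-1/2}\|\le C\mathcal E_s$. It remains to stop when $\int_0^t\mathcal E_s^2\,\d s$ reaches one and to apply Doob's inequality.
\end{proof}

\subsection{Below the threshold}

When $J\ll\beta^{d/2}$, the matrix $\Gamma_t$ is negligible unless two leading particles nearly tie. We show that near ties occupy a vanishing part of the clock. The noise may be degenerate, but it always acts in a direction that breaks the tie.

\begin{proof}[Proof of Theorem~\ref{thm:stall}]
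Take $U=2$. Since $\delta\to0$, Lemma~\ref{lem:apriori} applies. Let $\Q$ be the measure $\P\otimes\d u$ restricted to $\{t(u)<\zeta\}$. Under $\Q$, all processes are evaluated at time $t(u)$. The total mass of $\Q$ is $\E\tr\Sigma_\zeta$, and we shall prove that it tends to zero.

Fix $\Lambda\ge1$; constants written $c_\Lambda,C_\Lambda$ may depend on it. Put
\[
R=\Lambda J^{-1/d},\qquad b=\beta R^2\to\infty,\qquad y^j=X^j/R,\qquad F(y)=f(Ry)/R^2.
\]

\smallskip\noindent\textbf{Step 1: Only boundedly many particles matter.}
The total variation of $z$ on $[0,\zeta]$ is bounded. By the weak-type maximal inequality for measures on the line, the set of $u$ for which $t(u)<\zeta$ and $E(u,2R)$ fails has length at most $CR$. Lemma~\ref{lem:regular}(a) then gives
\begin{equation}\label{eq:irregular}
\Q[\nu\text{ is not regular at }(z,R)]\le CR+C\e^{-c\Lambda^d}.
\end{equation}
At a regular configuration, $w_j\le\exp(Cb-c_fb|y^j|^2)$ and $\sum_j\exp(-\e^{2T}|y^j|^2/8)\le A\Lambda^d$. Choose a large constant $K_1$, and call a particle \emph{near} if $|y^j|\le K_1$. For large $b$, a regular configuration has at most $C_\Lambda$ near particles, and the pairs involving any other particle contribute at most $C_\Lambda\e^{-b}$ to the trace of~\eqref{eq:pairs}.

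Let $N$ be the number of particles with $|y^j|\le2K_1$. Then $N\le C_\Lambda(1+|D^R(z)|^2)$, and $N\le C\log J$ before $\zeta$ when $J$ is large. We use the first bound and Proposition~\ref{prop:local}(a) on $E(u,2R)\subset E(u,R)$, and the second bound on the complement. This yields
\begin{equation}\label{eq:N}
\int N^2\,\d\Q\le C_\Lambda+CR(\log J)^2\le C_\Lambda.
\end{equation}

\smallskip\noindent\textbf{Step 2: An occupation estimate.}
Let $\Phi$ be either the identity of $\R^d$ or $F$, and let $\eta\in(0,1]$. For large $J$, the $C^2$ norm of $\Phi$ on $B(0,2K_1)$ is bounded, and $\mathrm D^2F\succeq c_fI$ there. Write $\Phi_j=\Phi(y^j)$, $\mathrm D\Phi_j=\mathrm D\Phi(y^j)$ and $\widehat\Gamma=\Gamma/\tr\Gamma$. We claim that
\begin{equation}\label{eq:occupation}
\int\Theta\,\d\Q\le C_\Lambda\eta,\qquad
\Theta=\sum_{\substack{i<j\text{ near}\\|\Phi_i-\Phi_j|\le\eta}}\tr\bigl(\mathrm D\Phi_i\widehat\Gamma\,\mathrm D\Phi_i^{\mathsf T}+\mathrm D\Phi_j\widehat\Gamma\,\mathrm D\Phi_j^{\mathsf T}\bigr).
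\end{equation}
Let $\chi\ge0$ be smooth, equal to one on $B(0,K_1)$ and supported in $B(0,2K_1)$. The function $\omega(v)=\sqrt{|v|^2+\eta^2}$ is convex and $1$-Lipschitz, and $\mathrm D^2\omega\succeq(3\eta)^{-1}I$ on $B(0,\eta)$. Apply It\^o's formula to
\[
V=R^2\sum_{i<j}\chi(y^i)\chi(y^j)\,\omega(\Phi_i-\Phi_j).
\]
The terms containing $\mathrm D^2\omega$ are nonnegative, and the derivatives in all other terms are bounded uniformly in $\eta$. The drift of $V$ is thus at least
\[
\frac{\Theta\tr\Gamma}{3\eta}-CN^2\bigl(\tr\Gamma+R^2+R|M|\bigr).
\]
Before $\zeta$ we have $0\le V\le CR^2(\log J)^2$ and $|M|\le C$. The martingale part stopped at $\zeta$ has mean zero, because $\tr\Sigma_\zeta\le U$. Taking expectations and using~\eqref{eq:clock} and~\eqref{eq:N} proves~\eqref{eq:occupation}.

\smallskip\noindent\textbf{Step 3: Near ties are rare.}
Fix $\eta\in(0,1]$. By~\eqref{eq:occupation} for the identity map, the event that two near particles satisfy $|y^i-y^j|\le\eta$ has $\Q$-measure at most $C_\Lambda\eta$.

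Consider a regular configuration with no such pair and with $\tr\Gamma\ge1/b$. By Step~1, for large $b$ there is a pair $i,j$ of near particles that contributes at least $c_\Lambda\tr\Gamma$ to the trace of~\eqref{eq:pairs}. This has two consequences. First, $w_iw_j\ge c_\Lambda b^{-2}$, so that for large $b$
\[
|F(y^i)-F(y^j)|=b^{-1}|\log(w_i/w_j)|\le b^{-1/2}.
\]
Second, $\widehat\Gamma\succeq c_\Lambda v\otimes v$, where $v=(y^i-y^j)/|y^i-y^j|$. Strong convexity gives $v\cdot(\nabla F(y^i)-\nabla F(y^j))\ge c_f\eta$. For $\Phi=F$, with $b^{-1/2}$ in place of $\eta$ in~\eqref{eq:occupation}, we therefore have $\Theta\ge c_\Lambda\eta^2$. Such configurations thus have $\Q$-measure at most $C_\Lambda\eta^{-2}b^{-1/2}$.

\smallskip\noindent\textbf{Conclusion.}
By~\eqref{eq:clock}, $\Q[\tr\Gamma<1/b]\le\e^{2T}/b$. Adding~\eqref{eq:irregular} and the bounds of Step~3, we find
\[
\limsup\E\tr\Sigma_\zeta\le C\e^{-c\Lambda^d}+C_\Lambda\eta.
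\]
Let $\eta\to0$ and then $\Lambda\to\infty$. By Lemma~\ref{lem:apriori}, it follows that $\zeta=T$ with probability tending to one. Hence $\tr\Sigma_T$, $\sup_{t\le T}|M_t|$ and $\sup_{t\le T}|z_t|$ tend to zero in probability. Since $\tr\Sigma_T$ is the quadratic variation of $Y^j$, the last claim follows from~\eqref{eq:frame}.
\end{proof}

\subsection{The critical limit in dimension one}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
Take $U=\e^{2T}/H+2$ and put $\ell=(\log J)/J$. The hypotheses imply
\[
\frac{\beta\ell^2}{\log J}\to b:=\frac1{2\kappa^2}\in(0,\infty],\qquad\text{and we note that}\qquad\varphi=\frac{bH}{4\varrho^2}.
\]
In particular $\delta\le C\ell$, and Lemma~\ref{lem:apriori} applies. Before $\zeta$, all but $J^{-4}$ of the weight is carried by at most $C\log J$ particles in $B(0,C\ell)$. On this ball, $f(x)=\frac12Hx^2+O(\ell^3)$. The total variation of $z$ is at most $C\ell$.

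The $Y^j$ are orthogonal local martingales with the same bracket $\Sigma$. By Knight's theorem~\cite[Chapter V]{RY}, on an enlarged probability space,
\[
Y^j_t=\widetilde Y^j_{\Sigma_t},\qquad\widetilde Y^j_u=X^j_0+B^j_u,
\]
where the $B^j$ are independent Brownian motions, independent of the initial positions. Below, ``with high probability'' means with probability tending to one. For each fixed $\eps>0$, Gaussian tails and a union bound show that with high probability
\begin{equation}\label{eq:modulus}
|\widetilde Y^j_u-\widetilde Y^j_v|<\eps\ell\qquad\text{for all $j$ and all $u,v\le U$ with }|u-v|\le J^{-2}.
\end{equation}

\smallskip\noindent\textbf{Step 1: The clock cannot advance where $\e^{2t}<\varphi$.}
Fix $t_1\le T$ and $0\le u_0<u_1\le U$ such that $\varphi>\e^{2t_1}$ on $[u_0,u_1]$. We claim that
\begin{equation}\label{eq:barrier}
\P[t(u_1)\le t_1]\to0.
\end{equation}
Choose $\alpha,\gamma>0$ with $\alpha\varrho\le1-2\gamma$ on $[u_0,u_1]$ and $bH\e^{-2t_1}\alpha^2>4$. Then choose $\eps\in(0,\alpha/3)$ so small that
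\[
\theta:=\tfrac12H\bigl(\e^{-2t_1}(\alpha-3\eps)^2-16\eps^2\bigr)-\eps
\]
is positive and satisfies $\theta b>2$. Call $(x,v)$ a \emph{trap} if exactly one $\widetilde Y^j_v$ lies in $B(x,\alpha\ell)$, and this one lies in $B(x,\eps\ell)$.

Fix a subinterval $I\subset[u_0,u_1]$ of positive length and a deterministic point $x=O(\ell)$. We first show that, with high probability, there is a trap $(x,v)$ with $[v,v+J^{-2}]\subset I$. Inspect the particles at readings spaced by $s=J^{-2+\gamma}$. Given the past up to one such reading $v$, let $p_j$ and $p_j'$ be the probabilities that $\widetilde Y^j_{v+s}$ lies in $B(x,\alpha\ell)$ and in $B(x,\eps\ell)$. Then $p_j\le C\ell/\sqrt s\to0$. Apply Proposition~\ref{prop:local}(b) to the $\widetilde Y^j$ at scale $\sqrt s$. Since $J\sqrt s=J^{\gamma/2}$, with high probability and uniformly in $v$,
\[
\sum_jp_j=\bigl(2\alpha\varrho(v)+o(1)\bigr)\log J,\qquad\sum_jp_j'\ge1.
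\]
Whenever these relations hold at $v$, the conditional probability that $(x,v+s)$ is a trap is at least
\[
\Bigl(\sum_jp_j'\Bigr)\prod_j(1-p_j)\ge J^{-2+3\gamma}.
\]
There are at least $cJ^{2-\gamma}$ inspections, so one of them finds a trap with high probability.

Now divide $[u_0,u_1]$ into a fixed, sufficiently large number of equal intervals. With high probability, each contains a trap at each of the boundedly many points of $\eps\ell\Z\cap B(0,C\ell)$. Suppose that this holds, together with~\eqref{eq:modulus} and $t(u_1)\le t_1\wedge\zeta$. On one of the intervals, $z_{t(u)}$ varies by at most $\eps\ell$, and so stays within $2\eps\ell$ of one grid point. During a clock interval of length $J^{-2}$, one particle then satisfies $|X|\le4\eps\ell$, while all others satisfy $|X|\ge\e^{-t_1}(\alpha-3\eps)\ell$. By~\eqref{eq:pairs} and Lemma~\ref{lem:far}, throughout this interval
\[
\Gamma\le C(\log J)^2\,\beta\ell^2\,\e^{-\theta\beta\ell^2}+8J^{-4}=o(J^{-2}).
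\]
By~\eqref{eq:clock}, the time needed to cross the interval tends to infinity. This contradicts $t(u_1)\le t_1$, and~\eqref{eq:barrier} follows.

If $\kappa=0$, then~\eqref{eq:barrier} already shows that $\Sigma_T\to0$ in probability. In Steps~2--4 we assume $\kappa>0$, and we evaluate $\Gamma$ at time $t(u)$.

\smallskip\noindent\textbf{Step 2: Moderate values of $1/\Gamma$.}
Both $n$ and $\ell/r$ are now of order $\sqrt{\log J}$. The event $\{t(u)<\zeta\}$ is thus covered by $O(n)$ events $\Omega(u,x_0)$. By~\eqref{eq:typical}, $\Gamma\to H^{-1}$ in probability on this event, uniformly in $u$. By~\eqref{eq:tail}, for small $c'$ and $R_0\le R\le c'n$,
\[
\P\bigl[t(u)<\zeta,\ \Gamma^{-1}>\e^{C_1R^2}\bigr]\le Cn\e^{-cnR}\le C\e^{-2C_1R^2}.
\]
Hence there is $\gamma_0\in(0,2)$ such that the variables $\Gamma^{-1}\one_{\{t(u)<\zeta,\,\Gamma^{-1}\le J^{\gamma_0}\}}$ are uniformly integrable. It follows that, in probability,
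\begin{equation}\label{eq:moderate}
\int_0^{\Sigma_\zeta}\bigl|\Gamma^{-1}\one_{\{\Gamma^{-1}\le J^{\gamma_0}\}}-H\bigr|\,\d u\to0.
\end{equation}

\smallskip\noindent\textbf{Step 3: Large values of $1/\Gamma$ are negligible where $\e^{2t}>\varphi$.}
Fix $\eta\in(0,1)$ and let $\mathcal A_u=\{t(u)<\zeta,\ \e^{2t(u)}\ge(1+\eta)^2\varphi(u)\}$. We claim that, in probability,
\begin{equation}\label{eq:deep}
\int_0^U\one_{\mathcal A_u}\,\Gamma^{-1}\one_{\{\Gamma^{-1}>J^{\gamma_0}\}}\,\d u\to0.
\end{equation}
Fix $\gamma\in[\gamma_0,2]$ and a small $\eps>0$, and put $\alpha=(1+\eta/2)\sqrt{\gamma/2}\,/\varrho(u)$. On $\mathcal A_u$, a particle with $|Y^j-z|\le\alpha\ell$ satisfies
\[
\beta f(X^j)\le\Bigl(\gamma\,\frac{(1+\eta/2)^2}{(1+\eta)^2}+o(1)\Bigr)\log J.
\]
Since $\sum_i\e^{-\beta f(X^i)}\le C\log J$, its weight is at least $J^{-\gamma'}$, for a fixed $\gamma'<\gamma$ and large $J$. If two such $Y^j$ were $\eps\ell$ or more apart, one of them would satisfy $|X^j-M|\ge\e^{-T}\eps\ell/2$, and we would have $\Gamma>J^{-\gamma}$.

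On $\mathcal A_u\cap\{\Gamma^{-1}\ge J^\gamma\}$, the $Y^j$ in $B(z,\alpha\ell)$ therefore occupy at most two adjacent cells of the grid $\eps\ell\Z$. At least $2\alpha/\eps-4$ cells in this ball are empty, and they form at most two runs. These cells lie in $B(0,C\ell)$, so there are boundedly many ways to choose them. The $\widetilde Y^j_u$ are i.i.d., with density $\varrho(u)+o(1)$ on $B(0,C\ell)$. For small $\eps$ and large $J$ we obtain, uniformly in $u$,
\[
\P\bigl[\mathcal A_u,\ \Gamma^{-1}\ge J^\gamma\bigr]\le J^{-(2\alpha-4\eps)\varrho(u)+o(1)}\le J^{-(1+\eta/4)\sqrt{2\gamma}}.
\]
We have $\gamma\le\sqrt{2\gamma}$ on $[\gamma_0,2]$. Dividing this range into finitely many short intervals shows that the values $\Gamma^{-1}\le J^2$ contribute $o(1)$ to the expectation of~\eqref{eq:deep}.

Finally, suppose that $\mathcal A_u\cap\{\Gamma^{-1}\ge J^2\}$ occurs for some $u$, and take $\gamma=2$. On the event~\eqref{eq:modulus}, at least $2\alpha/\eps-8$ cells are empty at the preceding point of $J^{-2}\Z$. By a union bound over these points, this has probability at most $CJ^2J^{-2(1+\eta/4)}\to0$. This proves~\eqref{eq:deep}.

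\smallskip\noindent\textbf{Step 4: Convergence of the clock.}
For $u\le\Sigma_\zeta$, let $\Psi_J(u)=\e^{2t(u)}$. Then $\Psi_J(0)=1$ and $\Psi_J'=\Gamma^{-1}$ by~\eqref{eq:clock}. In this step, $o(1)$ is uniform in $u$ and understood in probability.

Given $u$, let $v$ be the last point of $[0,u]$ where $\Psi_J\le(1+\eta)^2\varphi$, or $v=0$ if there is none. By~\eqref{eq:moderate} and~\eqref{eq:deep},
\[
\Psi_J(u)\le\Psi_J(v)+H(u-v)+o(1)\le\Psi(u)+C\eta+o(1).
\]
In the other direction,~\eqref{eq:moderate} gives $\Psi_J(u)\ge\Psi_J(v)+H(u-v)-o(1)$ for all $v\le u$. Apply~\eqref{eq:barrier} on each interval of a fine partition of $[0,U]$. With high probability, $\Psi_J(v)\ge\varphi(v)-\eta$ at every partition point $v\in(0,\Sigma_\zeta]$. Using also $\Psi_J(0)=1$, we obtain
\[
\Psi_J(u)\ge\Psi(u)-C\eta-o(1)\qquad\text{for }\eta\le u\le\Sigma_\zeta.
\]
The function $\Psi$ is continuous and has slope at least $H$, so its generalized inverse is Lipschitz. Taking $u=\Sigma_t$ and letting $\eta\to0$, we conclude that $\sup_{t\le\zeta}|\Sigma_t-\overline\Sigma_t|\to0$ in probability. Since $\overline\Sigma_T<U$, we have $\zeta=T$ with high probability.

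\smallskip\noindent\textbf{Conclusion.}
For every $\kappa\ge0$, it now follows from~\eqref{eq:frame} that $X^j_t-\e^{-t}(X^j_0+B^j_{\overline\Sigma_t})\to0$ in probability, uniformly on $[0,T]$. This is the first assertion. The second is clear if $\kappa=0$. If $\kappa>0$, dominated convergence gives $\sqrt{2\pi u}\,\varrho(u)\to1$ as $u\to\infty$. Therefore $\Psi(u)/u\to H\max\{1,\pi/(4\kappa^2)\}$, and $\e^{-2t}\overline\Sigma_t$ converges to the reciprocal of this number.
\end{proof}

\subsection{The time-averaged system}

The proof rests on the following observation. Up to a small error, $I-\Gamma H$ is the derivative of the weighted mean under a translation of the whole ensemble. Related translation identities are used for disordered systems~\cite{SVBO}. We bound the time integral of this derivative by the forward--backward martingale method~\cite{LZ,FPS}.

\begin{proof}[Proof of Theorem~\ref{thm:average}]
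Constants now depend only on the parameters listed in the theorem. Define $\delta_0$ and $\delta$ by~\eqref{eq:delta}, with $A$ and $C_0$ chosen in Step~1, and put $\eps=\delta\sqrt{\log J}$. We must bound the error by $C(\e^{-2t}+\eps^2)$, so we may assume that $\eps$ is small. Let
\[
\mathcal H_k=\bigl\{|m_i|+\|G_i-H^{-1}\|\le C_2\eps\ \text{ for }1\le i\le k\bigr\}.
\]
Once $C_2\eps\le\min\{1,(2\|H\|)^{-1}\}$, the vectors $m_i$ and the matrices $G_i^{\pm1}$ with $0\le i\le k$ are bounded on $\mathcal H_k$, independently of $C_2$ and $k$. We shall choose $C_2$ so that
\begin{equation}\label{eq:induction}
\P[\mathcal H_k\setminus\mathcal H_{k+1}]\le CJ^{-q-2}\qquad\text{for all }k\ge0.
\end{equation}

\smallskip\noindent\textbf{Step 1: There are always two particles near the minimizer.}
The representation~\eqref{eq:frame} holds with the piecewise constant coefficients of~\eqref{eq:avg}. Apply Proposition~\ref{prop:local}(b) to the particles $\e^{-k\tau}Y^j$. On $\mathcal H_k$ and for $t\in[k\tau,(k+1)\tau]$, both $\e^{-k\tau}z_t$ and $\e^{-2k\tau}\Sigma_t$ are bounded. The density bounds~\eqref{eq:density} hold at these parameters, uniformly in $k$. For $k=0$ this follows from (H2). For $k\ge1$ it holds because $\e^{-2k\tau}\Sigma_t\succeq cI$ and the laws of $\e^{-k\tau}X^j_0$ are tight.

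The proof of Lemma~\ref{lem:regular}(b) therefore applies, with $A$ independent of $k$. Take $C_0$ large. On $\mathcal H_k$, outside an event of probability $CJ^{-q-2}$, at least two of the $X^j_t$ lie in $B(0,\delta)$ at every time in the window. Call the latter event $\mathcal B$.

\smallskip\noindent\textbf{Step 2: The translation identity.}
Let $\widetilde f=\chi f+(1-\chi)f_H$, where $\chi$ is a smooth cutoff with values in $[0,1]$, equal to one near zero and compactly supported where $f$ is $C^3$. Then $\widetilde f$ is $C^3$, has bounded Hessian and satisfies (H1). For a configuration $(x^1,\dots,x^J)$, let $\widetilde w_j$ and $\widetilde M$ be the weights and the weighted mean for $\widetilde f$. Let $\widetilde M^{(j)}$ be the weighted mean after deleting $x^j$, and put
\[
\psi_j=\widetilde M-\widetilde M^{(j)}=\widetilde w_j\bigl(x^j-\widetilde M^{(j)}\bigr).
\]
Since $\widetilde M^{(j)}$ does not depend on $x^j$, differentiation gives
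\[
\sum_j\mathrm D_{x^j}\psi_j=\sum_j\mathrm D_{x^j}\widetilde M=I-\beta\sum_{i<j}\widetilde w_i\widetilde w_j\,(x^i-x^j)\otimes\bigl(\nabla\widetilde f(x^i)-\nabla\widetilde f(x^j)\bigr).
\]
On $\mathcal B$, Lemma~\ref{lem:far} applies to $f$ and to $\widetilde f$, also after any one particle is deleted. Hence
\begin{equation}\label{eq:influence}
|M_t|+\sum_j|\psi_j|\le C\delta.
\end{equation}
For particles in $B(0,K\delta)$ we have $\widetilde w_j=w_j(1+O(J^{-4}))$ and
\[
\nabla\widetilde f(x^i)-\nabla\widetilde f(x^j)=H(x^i-x^j)+O(\delta|x^i-x^j|).
\]
The other pairs contribute $O(J^{-4})$. Since $J^{-4}+\beta^{-1}\le C\delta$, comparison with~\eqref{eq:pairs} shows that, on $\mathcal B$,
\begin{equation}\label{eq:ward}
\sum_j\mathrm D_{x^j}\psi_j=I-\Gamma_tH+O\bigl(\delta(1+\tr\Gamma_t)\bigr).
\end{equation}

\smallskip\noindent\textbf{Step 3: Time reversal.}
Condition on the past up to time $k\tau$, on the event $\mathcal H_k$, and shift this time to zero. Put $s=\e^{2t}-1$ and $S=\e^{2\tau}-1$. Then
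\[
X^j_t=m_k+\e^{-t}\bigl(X^j_0-m_k+G_k^{1/2}B^j_s\bigr),
\]
where $B=(B^1,\dots,B^J)$ is a standard Brownian motion. Let $\phi_j(s)=\frac12\e^{-t}\psi_j(X^1_t,\dots,X^J_t)$, which is a deterministic $C^2$ function of $(s,B_s)$. By It\^o's formula, the matrix of covariations satisfies
\[
\sum_j\langle\phi_j,B^j\rangle_S=\Bigl(\int_0^\tau\sum_j\mathrm D_{x^j}\psi_j\,\d t\Bigr)G_k^{1/2}.
\]
The reversed process $\widehat B_s=B_{S-s}$ satisfies $\d\widehat B_s=-(S-s)^{-1}\widehat B_s\,\d s+\d\widehat W_s$, where $\widehat W$ is a Brownian motion in the filtration of $\widehat B$. A covariation is the limit of right-point Riemann sums minus left-point Riemann sums. Therefore
\[
\sum_j\langle\phi_j,B^j\rangle_S=-\sum_j\int_0^S\phi_j(s)\otimes\d B^j_s-\sum_j\int_0^S\phi_j(S-s)\otimes\d\widehat W^j_s+\int_0^S\sum_j\phi_j(s)\otimes\frac{B^j_s}s\,\d s.
\]
Each entry of the first two terms is the final value of a continuous local martingale, in the forward and backward filtration respectively. On $\mathcal B$ its bracket is at most $C\delta^2$, by~\eqref{eq:influence}. We use the exponential inequality $\P[|N_S|>\lambda,\ \langle N\rangle_S\le v]\le2\e^{-\lambda^2/(2v)}$. It bounds both terms by $C\eps$ on $\mathcal B$, outside an event of probability $CJ^{-q-2}$.

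The variable $\sup_{s\le S}s^{-1/4}|B^j_s|$ has Gaussian tails. Outside another event of probability $CJ^{-q-2}$, it is at most $C\sqrt{\log J}$ for every $j$. By~\eqref{eq:influence}, the third term is then also at most $C\eps$.

\smallskip\noindent\textbf{Conclusion.}
Integrate~\eqref{eq:ward} over the window. On $\mathcal H_k$, outside the exceptional events, we obtain
\[
|m_{k+1}|\le C\delta,\qquad\|I-G_{k+1}H\|\le C\eps+C\delta\tr G_{k+1}.
\]
Since $\tr G_{k+1}\le C(1+\|I-G_{k+1}H\|)$ and $\delta$ is small, the last term can be absorbed. This proves~\eqref{eq:induction} for a suitable $C_2$.

Consequently, $\mathcal H_k$ holds for all $k\le J^q/\tau$, except with probability $CJ^{-2}\le C\eps^2$. Write
\[
X^j_t-Z^j_t=\int_0^t\e^{s-t}m_{\lfloor s/\tau\rfloor}\,\d s+\sqrt2\int_0^t\e^{s-t}\bigl(G_{\lfloor s/\tau\rfloor}^{1/2}-H^{-1/2}\bigr)\,\d W^j_s,
\]
and stop both integrals at the first time $k\tau$ for which $\mathcal H_k$ fails. By It\^o's isometry, the first window contributes at most $C\e^{-2t}$ to the second moment, and the later windows contribute at most $C\eps^2$ in total.
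\end{proof}

\section{Extensions and perspectives for future work}\label{sec:future}

Proposition~\ref{prop:local} uses only that the particles share their diffusion matrix. It may therefore be useful for other ensemble methods with a common affine drift and irregular feedback. Three questions about CBS itself are not settled here.
\begin{itemize}
\item For $d\ge2$ and $J\sim\kappa\beta^{d/2}$, we do not identify the limit. Theorems~\ref{thm:upper} and~\ref{thm:stall} describe only the two ends $\kappa\to\infty$ and $\kappa\to0$. The time change used in dimension one is not available, because the shape of $\Gamma_t$ fluctuates as well as its size.
\item The results for~\eqref{eq:cbs} concern finite time horizons. In Theorem~\ref{thm:critical}, the limit $t\to\infty$ is taken last, and we make no claim about invariant measures of the finite system.
\item We do not track the dependence of the constants on $d$, and we do not treat time discretization. In particular, the cost of approximating the integrals in~\eqref{eq:avg} may grow with $\beta$, although the number of particles does not.
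\end{itemize}

\end{document}
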